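# Support at Every Unit: Sharp Adaptation Bounds for Hierarchical Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation must discard information to create overlap between two domains. Johansson, Sontag and Ranganath (2019) showed that this adds an unobservable term to the target risk. We bound that term for tree-structured networks with arbitrary, non-invertible units. We assume that some network on the same tree fits the source, predicts the target labels, and sees overlapping source and target distributions at the input of each unit. The domains themselves may be disjoint.

For a learned network of depth $D$ with $k$ bits per unit and unit-wise density ratio $C$, source error $\varepsilon$ then implies target error of order $C(k^{D-1}\varepsilon)^{1/D}$, times a factor determined by the tree. For weakly dependent inputs, $\varepsilon$ is the excess source risk, and the dependence on $C$, $k$ and $\varepsilon$ is optimal. For arbitrary inputs, $\varepsilon$ is a reconstruction loss. The minimax target risk from $n$ samples is $n^{-1/D}$ up to a logarithm, and it is attained without target data. On a complete binary tree with $d$ leaves and bounded units, $d^{(1/2+o(1))\log_2 d}$ samples are necessary and sufficient.

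## 1 Introduction

Models are often deployed on inputs that are new as a whole but familiar in their parts. A new scene contains known objects, a new sentence uses known constructions, and a new patient presents known findings in an unseen combination. Importance weighting (Shimodaira, 2000) cannot exploit this. It needs overlap between the distributions of the whole input, which is a severe requirement in high dimensions (D'Amour et al., 2021).

Domain-invariant learning seeks overlap in a representation instead (Long et al., 2015; Ganin et al., 2016). Johansson et al. (2019) identified the difficulty with this program. An invertible map leaves density ratios unchanged. A non-invertible map incurs an *excess target information loss* $\eta$, which depends on the missing labels. Even if a correct invariant representation exists, an incorrect one may fit the data equally well. They asked when such algorithms recover an optimal hypothesis, and they conjectured that near-invertibility, encouraged by a reconstruction loss, controls $\eta$ under smoothness assumptions.

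We give a sharp answer for representations computed along a tree. The units may be arbitrary functions, with no smoothness, margin, invertibility or genericity condition.

First, we show that overlap at the input of every unit turns source accuracy into target accuracy. For noiseless binary labels and independent source blocks, under the assumption described in the abstract, every network with unit-wise density ratio at most $C$ satisfies
$$R_t\;\lesssim\;C\,\big(k^{D-1}R_s\big)^{1/D},$$
with a constant that depends only on the tree. One construction matches this bound in all three parameters, even under exact invariance.

Second, we remove the independence condition. The source risk is replaced by the excess loss in reconstructing, from each unit, the label and the part of the input that the unit *does not see*. This proves a form of the conjecture above. It needs no smoothness, and it lets units discard almost all of their input.

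Finally, we show that any accurate network can be repaired, using the source alone, so that it works for all admissible targets at once. This determines the sample complexity of the problem.

## 2 Background

We observe labeled data from a source $p_s(X,Y)$ and unlabeled data from a target $p_t(X,Y)$. Expectations are written $\mathbb E_s,\mathbb E_t$ and risks $R_s,R_t$. Inputs, labels and hidden states take finitely many values. No upper bound before Theorem 5 depends on the size of the input or label space. Logarithms are natural unless marked. The squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ is at most $\min\{2,\mathrm{KL}(p\|q)\}$.

### 2.1 The excess target information loss

For a representation $Z=\phi(X)$, a prediction function $f$ and a loss $\ell\in[0,M]$, write
$$R_t(f\circ\phi)=\bar R+\eta,\qquad \bar R:=\mathbb E_{p_t(z)p_s(y\mid z)}\,\ell(f(z),y).\tag{1}$$
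If $p_s(z)=0$, then $p_s(\cdot\mid z)$ is any fixed distribution. Johansson et al. (2019, Theorem 2) bound $\bar R$ by a weighted source risk plus $M$ times their support sufficiency divergence,
$$d^a_{\rm supp}(p\|q)=\sum_{z:\,p(z)<a}(q(z)-p(z))_+ .$$
These terms are *observable*, meaning that they are determined by $p_s(X,Y)$ and $p_t(X)$. The term $\eta$ is not.

### 2.2 Tree networks

Fix a rooted tree of $N$ *units* with root $o$. Each unit $v$ has at most $m$ children and reads a block $X_v$ of the input $X=(X_v)_v$. A block may be trivial. The *receptive field* $X_{[v]}$ consists of the blocks of $v$ and its descendants. The remaining blocks form the *context* $X_{-v}$.

A *network* $\phi$ assigns an arbitrary function $\phi_v$ to each unit and computes
$$U_v=\big(X_v,(Z_c)_{c\in\mathrm{ch}(v)}\big),\qquad Z_v=\phi_v(U_v),\qquad \phi(X)=Z_o .$$
It has *width* $k\ge1$ if every $Z_v$ with $v\ne o$ takes at most $2^k$ values. For a vector of activations, $k$ is the number of channels times the precision. Examples include recurrent networks, convolutional networks with disjoint patches, and parsers. We write $U_v^\phi$ and $Z_v^\phi$ when the network needs to be named.

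The *height* $j(v)$ is 1 if $v$ has no children, and otherwise one more than the largest height of a child. Let $D=j(o)\ge2$, let $N_j$ be the number of units of height $j$, and put $\Pi=N_1\cdots N_D$. Our results are stated in terms of
$$\tau(\varepsilon):=\big(k^{D-1}\,\Pi\,\varepsilon\big)^{1/D},\qquad\varepsilon>0 .$$
On a complete $m$-ary tree with $d$ leaves, $\Pi^{1/D}=\sqrt d$.

### 2.3 Support at every unit

**Definition 1.** For $C\ge1$, the *support deficit* of a network is
$$\Gamma_C(\phi)=\sum_v\sum_u\big(p_t(U_v=u)-C\,p_s(U_v=u)\big)_+ .$$

The deficit is observable. It vanishes when the density ratio at each unit is at most $C$, and $\Gamma_1=0$ is unit-wise invariance. It is at most $\sum_v d^{1/C}_{\rm supp}(p_s(U_v)\|p_t(U_v))$. For functions $b_v$ with values in $[0,1]$,
$$\sum_v\mathbb E_t\,b_v(U_v)\le C\sum_v\mathbb E_s\,b_v(U_v)+\Gamma_C(\phi).\tag{2}$$

**Assumption 1 (Reference network).** There is a network $\phi^*$ on the given tree, of any width, such that $\Gamma_C(\phi^*)=0$ and $p_t(Y\mid x)=p_s(Y\mid\phi^*(x))$ whenever $p_t(x)>0$.

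This is the analogue of Assumption 3 of Johansson et al. (2019). It concerns every unit rather than the output, and it relaxes equality of densities to domination. The reference network is unknown, and its hidden states need not correspond to those of a learned network.

## 3 Related work

The bound of Ben-David et al. (2010) contains an unobservable joint error. Johansson et al. (2019) and Zhao et al. (2019) showed that learning an invariant representation can inflate it. Wu et al. (2019) relaxed invariance to a bounded density ratio. Bhattacharjee et al. (2024) show that adaptation is possible when every feature map passing their observable tests is correct. We establish a quantitative property of this kind for a nonparametric class. Recent rates for learned representations assume a bounded density ratio on the input (Jiao et al., 2026a), or assume that the training objective controls the distance to the correct representation (Jiao et al., 2026b).

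The closest result is that of Dong and Ma (2023). They prove that sums of arbitrary functions of input blocks extrapolate under marginal overlap and a condition on source dependence. Simchowitz et al. (2023) treat bilinear combinations of two blocks. Wiedemer et al. (2023) prove exact extrapolation when the function that combines the components is known. In our setting every combining function is unknown, at every depth.

Replacing a global density ratio by local ones is also the idea behind marginalized off-policy evaluation (Liu et al., 2018). With hidden states, Zhang and Jiang (2024) use an additional coverage condition on future outcomes. Our main theorems have no such condition. Tree-structured models are standard in the theory of learning without shift (Poggio et al., 2017; Cagnetta et al., 2024; Ren et al., 2026), and Wang et al. (2026) study how local predictive sufficiency composes along a tree.

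Our proofs borrow three ideas. The two-point inequality in Lemma 2 has the form used by Hajłasz (1996), and combining such an inequality with a density bound recalls the stability theory of rough flows (Crippa and De Lellis, 2008). The commuting projections in Lemma 1 are those behind the Efron–Stein inequality (1981) and hierarchical tensor approximation (Grasedyck, 2010). The dependence on width comes from the I-MMSE identity of Guo et al. (2005).

## 4 Limitations of alignment in deep networks

### 4.1 What the last layer hides

**Example 1 (Parity).** Take a complete binary tree with $d\ge8$ leaves, each reading one bit. Let $Y$ be the parity of the bits, and let each unit of $\phi^*$ output the parity of its receptive field.

There are three nonzero linear forms in two bits, and each is the sum modulo 2 of the other two. Assign one form to the root, and recursively assign to the children of each unit the two forms it does not have. A target input is obtained by evaluating the leaf forms at two fair bits. The target is uniform on four points, yet every $U_v$ is uniform. Let the source be uniform on the other $2^d-4$ points. The domains are disjoint, and Assumption 1 holds with $C=2$.

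Now let each unit also report which of the four target points agree with its receptive field. Let the root flip the parity on those points. This network has width 5 and zero source risk, and its output is a fair bit in both domains. Its target risk is 1. The failure is visible at the hidden units, where $\Gamma_C\ge1-C\,2^{3-d/2}$.

### 4.2 The cost of depth and width

Aligning every unit still does not make the target risk proportional to the source risk.

**Proposition 1.** Take a complete $m$-ary tree, $m\ge1$, and any $k$, $C$ and $\varepsilon$. There are input distributions $p_s$ and $p_t$, with independent blocks under $p_s$, and binary-valued networks $h_0,h_1$ of width $k$, such that $\Gamma_C(h_0)=\Gamma_C(h_1)=0$ and
$$p_s(h_0\ne h_1)\le\varepsilon,\qquad p_t(h_0\ne h_1)=\min\{1,\;C\tau(\varepsilon)/m\}.$$

The proof is in Appendix A.1. Each unit hides one bit at a random position of a random $k$-bit mask, and its parent reads one position. A discrepancy reaches the root only if the positions match and a rare gate is open at every level. The target makes these events coincide, and no single unit can detect the coincidence.

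> Even when every unit of both networks is exactly invariant, their target disagreement can be of the order of the $D$-th root of their source disagreement.

## 5 A unit-wise support bound

We now show that this is the worst case. Throughout, $c_0=10^5$; we have not optimized constants.

Source risk alone cannot suffice for every source. In Example 1 of Johansson et al. (2019), the signs of two inputs determine each other on the source. Keeping either sign gives a unit-wise invariant network with zero source risk, and the two networks disagree on the target. Our first theorem excludes such redundancy. Our second charges a network for discarding it.

**Assumption 2 (Weak dependence).** For each unit $v$, the product $\pi_v(x)=p_s(x_v)\,p_s(x_{-v})\prod_{c\in\mathrm{ch}(v)}p_s(x_{[c]})$ satisfies $\pi_v/K\le p_s\le K\pi_v$.

Independent blocks have $K=1$. For another example, let the blocks form a Markov chain in which receptive fields are intervals. If every transition probability is within a factor $K_0$ of the corresponding marginal, then $K\le K_0^{m+3}$, whatever the length of the chain. Dependence in the target is unrestricted.

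For $Y\in[0,1]$, let $\mathcal E_s(h)=\mathbb E_s(h(X)-\mathbb E_s[Y\mid X])^2$ be the excess squared risk, and define $\mathcal E_t$ in the same way.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $h^*=\mathbb E_s[Y\mid\phi^*(X)]$. Let $h=f\circ\phi$ take values in $[0,1]$, where $\phi$ is any network of width $k$. If $\mathcal E_s(h)\le\varepsilon$ and $\mathcal E_s(h^*)\le\varepsilon$, then
$$\mathcal E_t(h)\le c_0K^3m^2D\,C\,\tau(\varepsilon)+2\,\Gamma_C(\phi).$$

For binary $h$ and noiseless binary labels, $\mathcal E_s$ and $\mathcal E_t$ are the zero-one risks. Taking $Y=h_0(X)$ in Proposition 1 shows that the bound is tight on complete trees up to a factor $O(m^3D)$.

To treat all sources, we measure non-invertibility as follows.

**Definition 2.** The *context loss* of a network is the largest conditional mutual information
$$\mathcal I(\phi)=\max_v\,I_s\big(X_{[v]};\,(X_{-v},Y)\;\big|\;Z_v\big).$$

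Each term is the excess source log-loss from predicting the context and label with $Z_v$ in place of $X_{[v]}$. It is at most the entropy of $X_{[v]}$ given $Z_v$, which is the best log-loss of an ordinary reconstruction. It can be far smaller. The parity network of Example 1 keeps one bit per unit, and its context loss is at most $\mathrm{KL}(p_s(X)\|\text{uniform})\le2^{3-d}$.

**Theorem 2.** Let the source be arbitrary and let Assumption 1 hold. Let $\phi$ be any network of width $k$. If $\mathcal I(\phi)\le\varepsilon$ and $\mathcal I(\phi^*)\le\varepsilon$, then
$$\mathbb E_t\,H^2\big(p_t(Y\mid X),\,p_s(Y\mid\phi(X))\big)\le B:=c_0m^2D\,C\,\tau(\varepsilon)+4\,\Gamma_C(\phi).$$
Consequently, for every prediction function $f$ and every loss $\ell\in[0,M]$,
$$|\eta|\le2\sqrt{\bar RMB}+MB,\qquad R_t(f\circ\phi)\le\big(\sqrt{\bar R}+\sqrt{MB}\big)^2 .$$

*Proof sketch for Theorems 1 and 2.* Represent each hidden state by what it predicts about its context and the label. This places the states of different networks in one Euclidean space, where two accurate networks are close on the source. In this geometry each unit of the learned network is automatically regular: outside a set of source probability $\theta$, it amplifies squared perturbations of a given size by a factor of order $k/\theta$. The exceptional set depends only on the input of that unit, so it also has small target probability. Passing through $D$ levels gives the condition $\varepsilon k^{D-1}\lesssim\theta^D$. Section 5.1 makes this precise, and the full proof is in Appendices A.2–A.5. ∎

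Both theorems hold for all networks simultaneously, so they apply to learned ones. When the reference network fits the source exactly, we may take $\varepsilon=\mathcal E_s(h)$ or $\varepsilon=\mathcal I(\phi)$. The right-hand sides then contain only observable quantities of the learned network.

### 5.1 Repairing a network from the source alone

Write $\mathrm{mmse}(V\mid T)=\mathbb E_s\|V-\mathbb E_s[V\mid T]\|^2$.

**Definition 3.** *Descriptors* are functions $\zeta_v=\zeta_v(X_{[v]})$ with values in Euclidean spaces. They have *constant* $A\ge1$ if, at every unit $v$ with children,
$$\mathrm{mmse}\big(\zeta_v\mid X_v,(T_c)_{c\in\mathrm{ch}(v)}\big)\le A\sum_{c\in\mathrm{ch}(v)}\mathrm{mmse}(\zeta_c\mid T_c)\tag{3}$$
whenever each $T_c$ is a vector-valued function of $X_{[c]}$ plus independent nondegenerate Gaussian noise. A network $\phi$ with *decoders* $\alpha=(\alpha_v)_v$ is *$\varepsilon$-accurate* if $\mathbb E_s\|\zeta_v-\alpha_v(Z_v)\|^2\le\varepsilon$ for every $v$.

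**Lemma 1.**

(a) For every source, the vectors $\zeta_v=\big(\sqrt{p_s(x_{-v},y\mid X_{[v]})}\big)_{x_{-v},y}$ are descriptors with $A=2$. With $\alpha_v(z)=\big(\sqrt{p_s(x_{-v},y\mid Z_v=z)}\big)_{x_{-v},y}$, every network is $\mathcal I(\phi)$-accurate.

(b) Under Assumption 2, let $\mu(x)=\mathbb E_s[Y\mid x]$. The functions $\zeta_v=\mu(X_{[v]},\cdot)\in L^2(p_s(X_{-v}))$ are descriptors with $A=K^2$. For every $h=f\circ\phi$, there are decoders with $\alpha_o=f$ that make $\phi$ $K^2\mathcal E_s(h)$-accurate.

For two inputs $u=(x_v,(z_c)_c)$ and $u'=(x_v',(z_c')_c)$ of a unit with children, put
$$\mathrm{dist}(u,u')=\max_c\|\alpha_c(z_c)-\alpha_c(z_c')\|\quad\text{if }x_v=x_v',$$
and $\mathrm{dist}(u,u')=\infty$ otherwise. In the next two results, fix descriptors with constant $A$.

**Lemma 2 (Accurate units are regular).** Let $(\phi,\alpha)$ be $\varepsilon$-accurate with width $k$. Let $v$ have children, and let $r>0$. There is a function $e_v\ge0$ on the source support of $U_v$ such that
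$$\mathbb E_s\,e_v(U_v)^2\le12Am(\varepsilon+mkr^2),$$
and such that all $u,u'$ in that support with $\mathrm{dist}(u,u')\le r$ satisfy
$$\|\alpha_v(\phi_v(u))-\alpha_v(\phi_v(u'))\|\le e_v(u)+e_v(u').$$

We *repair* a unit by moving its input to a nearby source input with the smallest value of $e_v$, and then applying the unit as before.

**Theorem 3.** Let $(\phi,\alpha)$ be $\varepsilon$-accurate with width $k$. There is a network $\tilde\phi$ with the same state sets, constructed from $p_s,\phi,\alpha,\varepsilon,k$ and $A$, with the following property. For every $\varepsilon$-accurate $(\psi,\beta)$ of any width, there are functions $b_v$ with values in $[0,1]$ such that
$$\min\big\{1,\|\alpha_o(\tilde\phi(x))-\beta_o(\psi(x))\|^2\big\}\le\sum_vb_v\big(U_v^\psi(x)\big)\quad\text{for every }x,\tag{4}$$
$$\sum_v\mathbb E_s\,b_v(U_v^\psi)\le3200\,Am^2D\,\tau(\varepsilon).\tag{5}$$

No target appears in this statement, and (4) holds also outside the source support. By (2), the single network $\tilde\phi$ nearly agrees with every accurate network on every target for which that network has unit-wise overlap.

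### 5.2 Adding an assumption on the label

The $D$-th root arises because a distinction can be almost irrelevant in source contexts and decisive in target contexts. If the label rules this out, the bound becomes linear, and neither a width bound nor a reference network is needed.

**Proposition 2.** Let the source blocks be independent, and let $\mu$ be the regression function in both domains. Suppose that, for all $v$, all values $a,a'$ of $X_{[v]}$ and all $x_{-v}$,
$$|\mu(a,x_{-v})-\mu(a',x_{-v})|\le\Lambda\,\mathbb E_s|\mu(a,X_{-v})-\mu(a',X_{-v})| .$$
Then every $h=f\circ\phi$ with $\Gamma_C(\phi)=0$ satisfies $\mathbb E_t|h-\mu|\le C(1+2\Lambda N)\,\mathbb E_s|h-\mu|$.

Additive labels and parities have $\Lambda=1$. The learned network remains arbitrary. The proof is in Appendix A.6.

## 6 Learning from samples

Observable quantities need not be easy to estimate. Theorem 3 lets us avoid estimating either $\mathcal I$ or $\Gamma_C$, because any good model of the source can be turned into a target predictor.

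**Theorem 4.** Let $\hat p$ satisfy $H^2(\hat p,p_s)\le\varepsilon$, and suppose that some network of width $k$ has context loss at most $\varepsilon$. From $\hat p$, $\varepsilon$, $k$ and the tree, one can construct a predictor $\hat q(Y\mid X)$ such that
$$\mathbb E_t\,H^2\big(p_t(Y\mid X),\hat q(Y\mid X)\big)\le c_0m^2D\,C\,\tau(\varepsilon)$$
simultaneously for all $C$ and all targets that satisfy Assumption 1 with $\mathcal I(\phi^*)\le\varepsilon$.

Now fix the tree, the block alphabets $\mathcal X_v$, $k$ and $C$. Let $\mathcal P$ contain every pair of domains for which some network $\phi^*$ of width $k$ has $\mathcal I(\phi^*)=\Gamma_C(\phi^*)=0$ and $Y=\phi^*(X)\in\{0,1\}$ in both domains. Let $\mathcal R_n$ be the minimax expected zero-one target risk over $\mathcal P$, given $n$ independent labeled source samples. Put $S=2^{mk+1}\max_v|\mathcal X_v|$.

**Theorem 5.** Without any target data,
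$$\mathcal R_n\le3c_0m^2D\,C\,\tau(\varepsilon_n),\qquad\varepsilon_n=\frac{5N2^kS\log(1+nNS)}{n}.$$
Suppose that the tree is complete $m$-ary and each block has at least $2^{k+1}k^{m+1}$ values. Then, even if $p_t(X)$ is known,
$$\mathcal R_n\ge\tfrac14\min\Big\{1,\;\frac Cm\,\tau\Big(\frac1{2n}\Big)\Big\}.$$

Both theorems are proved in Appendix A.7. For a fixed architecture, the minimax rate is $n^{-1/D}$ up to a factor $(\log n)^{1/D}$.

Consider next a complete binary tree with $d$ leaves and bounded $k$, $C$ and $S$, with blocks as in the lower bound. Here $D=1+\log_2d$ and $\Pi=d^{D/2}$. Target risk $1/10$ requires $n\ge\Pi/2$, and $n=\Pi\,d^{O(\log\log d)}$ suffices. The sample complexity is therefore
$$d^{(1/2+o(1))\log_2d}.$$
By comparison, the source itself can be learned from $O(d\log d)$ samples, while the input density ratio can be exponential in $d$.

## 7 Discussion

For tree networks, the information lost by a representation can be controlled without making the representation invertible. The bounds suggest two changes to common practice. Overlap should be measured on the joint input of each unit, not only on the final features. A reconstruction loss should ask each unit to predict its context, which leaves it free to discard local noise. The bounds also delimit the role of unlabeled target data. Under Assumption 1 such data can certify a given network, but they do not improve the minimax exponent.

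The results have limits. The learned and reference networks must share a tree, and sibling receptive fields must be disjoint. We do not know whether comparable bounds hold across two different trees. Each input block must itself be covered by the source, which excludes shifts such as grayscale to color. Correctness of the reference network on the target cannot be tested without labels. The repair is a statistical construction, and we make no claim about its running time. Finally, the bounds are weak for very deep trees, although Proposition 1 shows that this cannot be avoided without an assumption such as that of Proposition 2.

## References

- Ben-David, Blitzer, Crammer, Kulesza, Pereira and Vaughan (2010). A theory of learning from different domains. *Machine Learning* 79.
- Bhattacharjee, Rittler and Chaudhuri (2024). Beyond discrepancy: a closer look at the theory of distribution shift. arXiv:2405.19156.
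- Cagnetta, Petrini, Tomasini, Favero and Wyart (2024). How deep neural networks learn compositional data: the random hierarchy model. *Physical Review X* 14.
- Crippa and De Lellis (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.
- D'Amour, Ding, Feller, Lei and Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *J. Econometrics* 221.
- Dong and Ma (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*.
- Efron and Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- Ganin et al. (2016). Domain-adversarial training of neural networks. *JMLR* 17.
- Grasedyck (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* 31.
- Guo, Shamai and Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
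- Hajłasz (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis* 5.
- Jiao, Kang, Xiang, Yang and Zhou (2026a). Latent-space importance weighting under covariate shift. arXiv:2610.15571.
- Jiao, Kang, Yang, Yu and Zhou (2026b). Joint contrastive-adversarial representation learning for unsupervised domain adaptation. arXiv:2610.15613.
- Johansson, Sontag and Ranganath (2019). Support and invertibility in domain-invariant representations. *AISTATS*.
- Liu, Li, Tang and Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.
- Long, Cao, Wang and Jordan (2015). Learning transferable features with deep adaptation networks. *ICML*.
- Poggio, Mhaskar, Rosasco, Miranda and Liao (2017). Why and when can deep but not shallow networks avoid the curse of dimensionality: a review. *Int. J. Autom. Comput.* 14.
- Ren, Dandi, Krzakala and Lee (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
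- Shimodaira (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Stat. Plan. Inference* 90.
- Simchowitz, Gupta and Zhang (2023). Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*.
- Wang et al. (2026). What to preserve in recursive computation: a local predictive sufficiency principle. arXiv:2610.04303.
- Wiedemer, Mayilvahanan, Bethge and Brendel (2023). Compositional generalization from first principles. *NeurIPS*.
- Wu, Winston, Kaushik and Lipton (2019). Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*.
- Zhang and Jiang (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*.
- Zhao, Tachet des Combes, Zhang and Gordon (2019). On learning invariant representations for domain adaptation. *ICML*.

## Appendix A: Proofs

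### A.1 Proof of Proposition 1

Let $r=\min\{1,C\tau(\varepsilon)/m\}$. The block $X_v$ contains a gate $G_v\in\{0,1\}$, a mask $W_v\in\{0,1\}^k$, a write position $J_v\in[k]$, and a read position $J_c'\in[k]$ for each child $c$.

For $i\in\{0,1\}$, the network $h_i$ computes the bit
$$a_v=i\,G_v\quad\text{if }j(v)=1,\qquad a_v=G_v\cdot\bigoplus_{c\in\mathrm{ch}(v)}Z_c[J_c']\quad\text{otherwise}.$$
The root outputs $a_o$. Every other unit outputs $W_v$, with the bit at position $J_v$ flipped if $a_v=1$.

Under the source, all coordinates are independent, $G_v$ is Bernoulli with mean $r/(CN_{j(v)})$, and the other coordinates are uniform. Under the target, the masks and write positions are independent and uniform, and $J_c'=J_c$ for every $c\ne o$. The target gates are drawn independently of these. With probability $1-r$ they are all zero. Otherwise they are the indicator of a uniformly random path from the root to a leaf.

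*Overlap.* In either domain and for either network, condition on everything except the masks of the children of $v$. The outputs $Z_c$ of these children are then independent and uniform, so they are independent of $X_v$. The coordinates of $X_v$ are independent in both domains, and only the law of $G_v$ changes. Its target mean is $r/N_{j(v)}$. Hence $p_t(U_v)\le Cp_s(U_v)$.

*Disagreement.* Let $\chi_v$ indicate that the two networks compute different values of $a_v$. Then $\chi_v=G_v$ at leaves, and elsewhere
$$\chi_v=G_v\cdot\bigoplus_c\mathbf 1[J_c'=J_c]\,\chi_c .$$
So $\chi_o$ is the parity of the number of root-to-leaf paths on which all gates are open and all positions match. Under the target, this number is 1 with probability $r$ and 0 otherwise. Under the source, its mean is
$$N_1\,\frac{(r/C)^D}{\Pi\,k^{D-1}}\le\frac{N_1}{m^D}\,\varepsilon\le\varepsilon .\qquad∎$$

### A.2 Proof of Lemma 1

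Commuting orthogonal projections $P_c$ satisfy
$$\Big\|F-\prod_cP_cF\Big\|^2\le\sum_c\|F-P_cF\|^2.\tag{6}$$
This follows by decomposing into joint eigenspaces, since $1-\prod_c\lambda_c\le\sum_c(1-\lambda_c)$ for $\lambda_c\in\{0,1\}$. Fix $v$, let $c$ range over its children, and write $T=(T_c)_c$.

**(a)** Let $\Psi(x,y,t)$ be the square root of the joint source density of $(X,Y,T)$. We regard it as an element of $L^2$ for counting measure times Lebesgue measure. Define
$$(P_cF)(x_{[c]},t_c,\cdot)=\sqrt{p_s(x_{[c]}\mid t_c)}\;\sum_a\sqrt{p_s(X_{[c]}=a\mid t_c)}\,F(a,t_c,\cdot).$$
This is the orthogonal projection onto functions of the form $\sqrt{p_s(x_{[c]}\mid t_c)}$ times a function not involving $x_{[c]}$. Different $P_c$ act on different variables, so they commute.

For each $c$,
$$\Psi=\sqrt{p_s(x_{[c]},t_c)}\;\,\zeta_c(x_{[c]})(x_{-c},y)\prod_{c'\ne c}\sqrt{p_s(t_{c'}\mid x_{[c']})}.$$
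Replacing $\zeta_c(x_{[c]})$ by $\mathbb E_s[\zeta_c\mid t_c]$ gives an element of the range of $P_c$. Its squared distance from $\Psi$ is $\mathrm{mmse}(\zeta_c\mid T_c)$. By (6), $\Psi'=\prod_cP_c\Psi$ therefore satisfies
$$\|\Psi-\Psi'\|^2\le\sum_c\mathrm{mmse}(\zeta_c\mid T_c).$$

The function $\Psi'$ equals $\prod_c\sqrt{p_s(x_{[c]}\mid t_c)}$ times a nonnegative function of $(x_v,t,x_{-v},y)$. Fix $(x_{[v]},t)$, and view $\Psi$ and $\Psi'$ as vectors indexed by $(x_{-v},y)$. Then $\Psi=\sqrt{p_s(x_{[v]},t)}\,\zeta_v$, while $\Psi'$ is a multiple of a nonnegative unit vector $\omega$ that depends only on $(x_v,t)$. Since $\langle\zeta_v,\omega\rangle\in[0,1]$, the squared distance from the unit vector $\zeta_v$ to the line through $\omega$ is
$$1-\langle\zeta_v,\omega\rangle^2\ge1-\langle\zeta_v,\omega\rangle=\tfrac12\|\zeta_v-\omega\|^2 .$$
Integrating gives $\mathbb E_s\|\zeta_v-\omega(X_v,T)\|^2\le2\|\Psi-\Psi'\|^2$, which proves (3) with $A=2$.

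The accuracy claim follows from $H^2\le\mathrm{KL}$, applied to $p_s(X_{-v},Y\mid X_{[v]})$ and $p_s(X_{-v},Y\mid Z_v)$.

**(b)** For any unit $w$, let $\nu_w(x)=p_s(x_{[w]})p_s(x_{-w})$. Taking marginals in Assumption 2 gives
$$\nu_v\le K\pi_v\le K^2p_s,\qquad\pi_v\le K\nu_c .$$
Extend each of these laws by the noisy variables $T_c$.

Under $\pi_v$, the pairs $(X_{[c]},T_c)$ are independent of each other and of $(X_v,X_{-v})$. Let $P_c$ average over $X_{[c]}$ given $T_c$, holding all other variables fixed. These are commuting orthogonal projections in $L^2(\pi_v)$. The function $\prod_cP_c\mu$ depends only on $(X_v,T,X_{-v})$, so it defines an estimator of $\zeta_v$ from $(X_v,T)$. By (6),
$$\mathrm{mmse}(\zeta_v\mid X_v,T)\le\mathbb E_{\nu_v}\Big(\mu-\prod_cP_c\mu\Big)^2\le K\sum_c\mathbb E_{\pi_v}(\mu-P_c\mu)^2 .$$
The function $\mu_c=\mathbb E_s[\zeta_c\mid T_c](X_{-c})$ lies in the range of $P_c$. Hence
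$$\mathbb E_{\pi_v}(\mu-P_c\mu)^2\le K\,\mathbb E_{\nu_c}(\mu-\mu_c)^2=K\,\mathrm{mmse}(\zeta_c\mid T_c),$$
which proves (3) with $A=K^2$.

Finally, let $\alpha_v(z)$ be the function of $x_{-v}$ that $h$ computes when $Z_v$ is set to $z$. Then $\alpha_o=f$, and
$$\mathbb E_s\|\zeta_v-\alpha_v(Z_v)\|^2=\mathbb E_{\nu_v}(\mu-h)^2\le K^2\mathcal E_s(h).\qquad∎$$

### A.3 Proof of Lemma 2

We use the following result of Guo et al. (2005). Let $V$ be a random vector with finite second moment, and let $\xi$ be an independent standard Gaussian vector. Then
$$\frac{d}{ds}\,I(V;\sqrt s\,V+\xi)=\tfrac12\,\mathrm{mmse}(V\mid\sqrt s\,V+\xi).$$
The right-hand side is nonincreasing in $s$. If $V$ takes at most $2^k$ values, the mutual information is at most $k\log2$. Integrating from $0$ to $\sigma^{-2}$ then gives
$$\mathrm{mmse}(V\mid V+\sigma\xi)\le2\sigma^2k\log2 .\tag{7}$$

Set $\sigma^2=mr^2$ and $T_c=\alpha_c(Z_c)+\sigma\xi_c$, with independent standard Gaussian vectors $\xi_c$. Let $n_u$ be the density of $T=(T_c)_c$ given $U_v=u$. Write $\gamma(u)=\alpha_v(\phi_v(u))$ and $F(x_v,t)=\mathbb E_s[\gamma(U_v)\mid x_v,t]$, and define
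$$e_v(u)^2=2\int\|\gamma(u)-F(x_v,t)\|^2\,n_u(t)\,dt .$$

If $\mathrm{dist}(u,u')\le r$, then $u$ and $u'$ share $x_v$, and the means of $n_u$ and $n_{u'}$ are within $\sigma$ of each other. Their KL divergence is at most $1/2$. By Pinsker's inequality, $\lambda=\min\{n_u,n_{u'}\}$ has mass at least $1/2$. The triangle inequality in $L^2(\lambda)$ gives
$$\frac{\|\gamma(u)-\gamma(u')\|}{\sqrt2}\le\|\gamma(u)-F(x_v,\cdot)\|_{L^2(\lambda)}+\|\gamma(u')-F(x_v,\cdot)\|_{L^2(\lambda)}\le\frac{e_v(u)+e_v(u')}{\sqrt2}.$$

By accuracy at $c$ and (7),
$$\mathrm{mmse}(\zeta_c\mid T_c)\le2\varepsilon+4\sigma^2k\log2\le2\varepsilon+3mkr^2 .$$
By accuracy at $v$ and (3),
$$\mathbb E_se_v^2=2\,\mathrm{mmse}(\gamma(U_v)\mid X_v,T)\le4\varepsilon+4\,\mathrm{mmse}(\zeta_v\mid X_v,T)\le4\varepsilon+4Am(2\varepsilon+3mkr^2).$$
This is at most $12Am(\varepsilon+mkr^2)$. ∎

### A.4 Proof of Theorem 3

**Scales.** Let $L=1600Am^2k$ and $\theta=(4\varepsilon L^{D-1}\Pi)^{1/D}$, so that $\theta\le1600Am^2\tau(\varepsilon)$. We prove (5) with right-hand side $2D\theta$. If $\theta\ge1$, take $\tilde\phi=\phi$, $b_o=1$ and all other $b_v=0$. Otherwise define
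$$\delta_1^2=\frac{4\varepsilon N_1}{\theta},\qquad\delta_j^2=\frac{LN_j}{\theta}\,\delta_{j-1}^2\quad(2\le j\le D).$$
Then $4\varepsilon\le\delta_1^2\le\dots\le\delta_D^2=1$.

**The repaired network.** At height 1, set $\tilde\phi_v=\phi_v$ and $e_v=0$. At height $j\ge2$, take $e_v$ from Lemma 2 with $r=4\delta_{j-1}$. Given an input $u$, call $\bar u$ a *candidate* if it lies in the source support of $U_v^\phi$ and $\mathrm{dist}(u,\bar u)\le2\delta_{j-1}$. Set $\tilde\phi_v(u)=\phi_v(\bar u)$ for a candidate that minimizes $e_v$. If there is no candidate, set $\tilde\phi_v(u)=\phi_v(u)$. This construction does not involve $\psi$.

**The functions $b_v$.** On the source support of $X$, define
$$\Delta_v=\|\alpha_v(Z_v^\phi)-\beta_v(Z_v^\psi)\|,\qquad s_v=2e_v(U_v^\phi)+\Delta_v,$$
$$g_v=\frac{s_v^2}{\delta_{j(v)}^2}+\sum_{c\in\mathrm{ch}(v)}\frac{\Delta_c^2}{\delta_{j(c)}^2}.$$
Let $b_v(u)$ be the minimum of $1$ and all values $g_v(x')$ with $p_s(x')>0$ and $U_v^\psi(x')=u$.

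**Proof of (5).** Both networks are accurate, so $\mathbb E_s\Delta_v^2\le4\varepsilon$. At height $j\ge2$, Lemma 2 and $\varepsilon\le\delta_{j-1}^2/4$ give
$$\mathbb E_ss_v^2\le8\,\mathbb E_se_v^2+8\varepsilon\le104Am\varepsilon+1536Am^2k\,\delta_{j-1}^2\le L\delta_{j-1}^2 .$$
At height 1 we have $s_v=\Delta_v$. In both cases,
$$\mathbb E_ss_v^2/\delta_{j(v)}^2\le\theta/N_{j(v)} .$$
Now $b_v(U_v^\psi)\le g_v$ on the source support, $\Delta_c\le s_c$, and each unit has at most one parent. Therefore
$$\sum_v\mathbb E_sb_v(U_v^\psi)\le2\sum_v\frac{\theta}{N_{j(v)}}=2D\theta .$$

**Proof of (4).** Fix any $x$. We may assume that $b_v(U_v^\psi(x))<1$ for all $v$, since otherwise (4) is immediate. We show by induction on height that
$$\big\|\alpha_v(Z_v^{\tilde\phi}(x))-\beta_v(Z_v^\psi(x))\big\|^2\le\delta_{j(v)}^2\,b_v(U_v^\psi(x)).\tag{8}$$
At the root this gives (4), because $\delta_D=1$.

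By the definition of $b_v$, there is a source point $x'$, depending on $v$, with
$$U_v^\psi(x')=U_v^\psi(x),\qquad g_v(x')=b_v(U_v^\psi(x))<1 .$$
Thus $x_v'=x_v$, and $\psi$ has the same states on $x$ and $x'$ at $v$ and at its children. Since $s_v^2\le\delta_{j(v)}^2g_v$, it suffices to bound the norm in (8) by $s_v(x')$.

At height 1, that norm equals $\Delta_v(x')=s_v(x')$.

At height $j\ge2$, put $u=U_v^{\tilde\phi}(x)$ and $u'=U_v^\phi(x')$. For each child $c$, the inequality $g_v(x')<1$ implies $\Delta_c(x')\le\delta_{j(c)}$. Together with the induction hypothesis, this gives
$$\big\|\alpha_c(Z_c^{\tilde\phi}(x))-\alpha_c(Z_c^\phi(x'))\big\|\le\big\|\alpha_c(Z_c^{\tilde\phi}(x))-\beta_c(Z_c^\psi(x))\big\|+\Delta_c(x')\le2\delta_{j-1}.$$
So $u'$ is a candidate for $u$. The candidate $\bar u$ chosen by the repair therefore satisfies $e_v(\bar u)\le e_v(u')$ and $\mathrm{dist}(\bar u,u')\le4\delta_{j-1}$. By Lemma 2,
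$$\big\|\alpha_v(Z_v^{\tilde\phi}(x))-\alpha_v(Z_v^\phi(x'))\big\|\le2e_v(u').$$
Since $Z_v^\psi(x')=Z_v^\psi(x)$, the norm in (8) is at most $2e_v(u')+\Delta_v(x')=s_v(x')$. ∎

### A.5 Proofs of Theorems 1 and 2

In both proofs we repair $\phi$ once, and apply Theorem 3 and (2) first with $\psi=\phi$ and then with $\psi=\phi^*$.

**Theorem 1.** Use Lemma 1(b), with $A=K^2$ and accuracy $K^2\varepsilon$. Since $D\ge2$, we have $\tau(K^2\varepsilon)\le K\tau(\varepsilon)$. Let $\tilde h=f\circ\tilde\phi$ and $\kappa=3200K^3m^2DC\tau(\varepsilon)$. All predictions lie in $[0,1]$, so
$$\mathbb E_t(\tilde h-h)^2\le\kappa+\Gamma_C(\phi),\qquad\mathbb E_t(\tilde h-h^*)^2\le\kappa .$$
By Assumption 1, $h^*$ is the target regression function. Hence $\mathcal E_t(h)\le4\kappa+2\Gamma_C(\phi)$.

**Theorem 2.** Use Lemma 1(a), and let $\kappa=6400m^2DC\tau(\varepsilon)$. At the root, the squared distance between decoded states is the squared Hellinger distance between label distributions. Since $H^2\le2\min\{1,H^2\}$, the predictor $\tilde q=\alpha_o(\tilde\phi(X))^2$, squared coordinatewise, satisfies
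$$\mathbb E_tH^2\big(\tilde q,\,p_s(Y\mid\phi(X))\big)\le2\kappa+2\Gamma_C(\phi),\qquad\mathbb E_tH^2\big(\tilde q,\,p_t(Y\mid X)\big)\le2\kappa .$$
The triangle inequality gives the bound $8\kappa+4\Gamma_C(\phi)\le B$.

For the consequences, consider the $L^2$ seminorm with weights $p_t(x)\,\ell(f(\phi(x)),y)$. The functions $\sqrt{p_t(y\mid x)}$ and $\sqrt{p_s(y\mid\phi(x))}$ have seminorms $\sqrt{R_t}$ and $\sqrt{\bar R}$, and their difference has seminorm at most $\sqrt{MB}$. Thus $|\sqrt{R_t}-\sqrt{\bar R}|\le\sqrt{MB}$. Both inequalities now follow from (1). ∎

### A.6 Proof of Proposition 2

Draw $X\sim p_t$, and record its unit inputs $u_v$ and states $z_v$. Visit the units with children before parents. At $v$, replace the current value of $X_{[v]}$ by a fresh draw from $p_s(X_{[v]}\mid Z_v=z_v)$. No step changes the value of $h$.

Let $a$ and $a'$ be the values of $X_{[v]}$ just before and just after step $v$. Given the original point, $a$ consists of $x_v$ and independent draws from the laws $p_s(X_{[c]}\mid z_c)$. By independence of the source blocks, its conditional law is $p_s(X_{[v]}\mid U_v=u_v)$. Since $\Gamma_C(\phi)=0$, the unconditional laws of both $a$ and $a'$ are at most $Cp_s(X_{[v]})$.

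Put $\rho(a)=\mathbb E_s|\mu-h|(a,X_{-v})$. Because $h(a,\cdot)=h(a',\cdot)$, step $v$ changes $\mu$ by at most $\Lambda(\rho(a)+\rho(a'))$. This has expectation at most $2\Lambda C\,\mathbb E_s|\mu-h|$. The final point has law at most $Cp_s$, so its expected error is at most $C\,\mathbb E_s|\mu-h|$. Summing over the $N$ steps proves the claim. ∎

### A.7 Proofs of Theorems 4 and 5

**Theorem 4.** Let $\psi$ be any network with $\mathcal I(\psi)\le\varepsilon$, and let $\beta$ be its decoders from Lemma 1(a) under $p_s$. We claim that $(\psi,\beta)$ is $9\varepsilon$-accurate for the source $\hat p$ and its descriptors.

The square root of the error at $v$ is $\|\sqrt{\hat p}-\sqrt{\hat p(x_{[v]})}\,\beta_v\|$, where the norm is that of $\ell^2$ over $(x,y)$. It is at most
$$\big\|\sqrt{\hat p}-\sqrt{p_s}\big\|+\Big\|\sqrt{p_s}-\sqrt{p_s(x_{[v]})}\,\beta_v\Big\|+\Big\|\Big(\sqrt{p_s(x_{[v]})}-\sqrt{\hat p(x_{[v]})}\Big)\beta_v\Big\|\le3\sqrt\varepsilon .$$
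For the last term we used that each $\beta_v(z)$ is a unit vector and that marginalization does not increase Hellinger distance.

In particular, some network of width $k$ is $9\varepsilon$-accurate for $\hat p$, with decoders that are square roots of distributions. Choose any such pair $(\phi,\alpha)$, repair it under $\hat p$, and output $\hat q=\alpha_o(\tilde\phi(X))^2$.

Given a target, apply Theorem 3 under $\hat p$ with $\psi=\phi^*$. Since $\tau(9\varepsilon)\le3\tau(\varepsilon)$,
$$\sum_v\mathbb E_{\hat p}\,b_v\le19200\,m^2D\,\tau(\varepsilon).$$
The inequality $p_s\le2\hat p+2(\sqrt{p_s}-\sqrt{\hat p})^2$ gives $\mathbb E_sb_v\le2\,\mathbb E_{\hat p}b_v+2\varepsilon$. We may assume $\tau(\varepsilon)\le1$, since otherwise the claim is trivial. Then $N\varepsilon\le D\Pi\varepsilon\le D\tau(\varepsilon)$. By (2) and (4),
$$\mathbb E_tH^2\big(p_t(Y\mid X),\hat q\big)\le2C(38400m^2+2)D\,\tau(\varepsilon)\le c_0m^2DC\tau(\varepsilon).\qquad∎$$

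**Theorem 5, upper bound.** If $\mathcal I(\phi^*)=0$, each $X_{[c]}$ is independent of $(X_{-c},Y)$ given $Z_c$. Applying the chain rule down the tree gives
$$p_s(x,y)=p_s(u_o,y)\prod_{v\ne o}p_s(u_v\mid z_v).$$
So $p_s$ is generated from the top down by $N$ tables: draw $(U_o,Y)$, and then draw each $U_v$ given $Z_v$. The tables have at most $N2^k$ rows in total, each with at most $S$ entries.

Put $g=nNS$. Let $\mathcal M$ consist of the laws of $(X,Y)$ generated in this way by tables whose rows are normalized nonzero vectors of integers from $\{0,\dots,g\}$. Then
$$\log|\mathcal M|\le N2^kS\log(1+g).$$
Replace each true table entry $p$ by $\lceil gp\rceil$ and normalize the rows. No entry shrinks by more than a factor $1+S/g$. Hence some $p'\in\mathcal M$ satisfies $p_s\le(1+S/g)^Np'\le e^{1/n}p'$.

Let $\hat p$ maximize the likelihood over $\mathcal M$. Its likelihood ratio against $p_s$ is at least $e^{-1}$. For any fixed $q$, Markov's inequality for the square root of the likelihood ratio gives
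$$\Pr\Big[\prod_{i=1}^n\frac{q(x_i,y_i)}{p_s(x_i,y_i)}\ge e^{-1}\Big]\le e^{1/2}\big(1-\tfrac12H^2(q,p_s)\big)^n .$$
By a union bound, $H^2(\hat p,p_s)>\varepsilon_n$ has probability at most $|\mathcal M|\,e^{1/2-n\varepsilon_n/2}\le1/n$.

Apply Theorem 4 with $\varepsilon=\varepsilon_n$, and predict a most probable label under $\hat q$. If the construction finds no accurate network, predict arbitrarily. A wrong prediction from $\hat q$ has $H^2\ge2-\sqrt2>1/2$. The expected target risk is therefore at most
$$2c_0m^2DC\tau(\varepsilon_n)+1/n .$$
Finally, $1/n\le\min\{1,\varepsilon_n\}\le\tau(\varepsilon_n)$.

**Theorem 5, lower bound.** Apply Proposition 1 with $\varepsilon=1/(2n)$. Its blocks have at most $2^{k+1}k^{m+1}$ values. For $i=0,1$, label both domains by $h_i$. The source blocks are independent and $Y$ is a function of $(Z_v,X_{-v})$, so $\mathcal I(h_i)=0$ in problem $i$. Both problems therefore belong to $\mathcal P$, and they have the same input distributions.

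Use the same source inputs in both problems. With probability at least $1/2$, all $n$ labels agree, and the learner returns the same classifier. The two target risks of that classifier sum to at least $p_t(h_0\ne h_1)$. In one of the two problems, the expected target risk is therefore at least $p_t(h_0\ne h_1)/4$. ∎
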